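# When Do Pairs of Offer Sets Determine the Limit of Rationality? Characterization, Choice Graphs, and Recognition

Claude

*Autonomous unpublished manuscript*

Jagabathula and Rusmevichientong (2019) showed that if a collection of offer sets has a tree choice graph, then its limit of rationality can be computed from constraints that involve only two offer sets at a time. We determine all collections on which such constraints suffice. They are the collections that remain acyclic under every restriction of the product universe and avoid three patterns on four, five, and six products. Some of them have no tree choice graph, even after offer sets are added. A forest choice graph exists exactly when pairs suffice and the collection is closed under a median operation, and we construct it explicitly. We also show that regularity alone characterizes random utility exactly when the Hasse diagram of the collection is a forest and a choice graph. All of these properties can be recognized in polynomial time.

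*Key words:* limit of rationality, random utility, choice graph, regularity, acyclic hypergraph

## 1. Introduction

A firm that fits a choice model observes demand on only a few offer sets. Before choosing a parametric family, it would like to know whether any distribution over rankings explains these observations. The *limit of rationality* (LoR) of Jagabathula and Rusmevichientong (2019), henceforth JR, is the loss of the best such distribution.

Computing the LoR is hard in general, but JR identify a tractable case. When the *choice graph* of the collection is a tree, the data are rationalizable as soon as the data on each two adjacent offer sets are. For their nested, laminar, and differentiated collections, these conditions reduce to regularity: enlarging an offer set never raises the share of a product already in it.

This sufficient condition leads to three questions: (a) On which collections does every violation of rationality appear already on two offer sets? (b) Which collections have a tree choice graph? (c) On which collections is regularity the only restriction that rationality imposes? We answer all three for arbitrary finite collections.

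### 1.1 Main Contributions

1. *Characterization.* We consider three tests of rationality. Regularity compares nested offer sets, the *pair test* compares any two offer sets, and the *overlap test* compares any number of offer sets on their common products. A test is *exact* if all data that pass it are rationalizable. A collection is *tame* if it is hereditarily acyclic and contains neither of two patterns, the *square* and the *strip*. With the definitions of Sections 2, 3, and 5, we prove the following.

| Property | Necessary and sufficient condition |
|---|---|
| The overlap test is exact | tame [Thm. 3.2] |
| The pair test is exact | tame, with no claw [Thm. 3.2] |
| Some choice graph is a forest | tame and median-closed [Thm. 5.1] |
| Regularity is exact | tame, with all neighbors nested [Thm. 5.2] |

Each row is strictly more restrictive than the one above it.

2. *Compact formulations beyond trees.* On every collection in the second row, the LoR is a convex program of polynomial size, and no choice graph is needed. The proof has two main ingredients: an integral polytope that couples overlapping offer sets inside a common assortment, and a procedure that imputes choice probabilities on an unobserved intersection.

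3. *Recognition.* Each row can be decided in polynomial time. When a forest choice graph exists, there is a unique smallest one, given by a simple rule. This settles the forest case of JR's question of how to construct choice graphs.

### 1.2 Literature Review

Three lines of research bear on these questions: (a) rationalizability with limited data, (b) the strength of weak axioms, and (c) local and global consistency.

Falmagne (1978) characterizes random utility by the inequalities of Block and Marschak (1960) when all offer sets are observed. In that setting, regularity suffices only for at most three products. Chang et al. (2026) review extensions to special patterns of missing data and give algorithms for arbitrary collections, based on formulations of exponential size. The closest earlier result is JR's sufficient condition, and we use their method of gluing distributions along a separating offer set.

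The pair test is the weak axiom of stochastic revealed preference of Bandyopadhyay et al. (1999). Dasgupta and Pattanaik (2007) characterize the finite domains on which regularity implies this axiom. We characterize those on which the axiom implies random utility. Hoderlein and Stoye (2015) prove that pairs suffice for linear budgets with two goods. Caradonna (2020) characterizes the domains on which the weak axiom implies rationalizability for deterministic choice correspondences. Our square, strip, and claw are stochastic obstructions: the counterexamples use fractional choice probabilities.

Vorob'ev (1962) and Beeri et al. (1983) show that acyclicity governs the passage from pairwise to global consistency for marginal distributions and for database relations. Theorem 3.2 is a counterpart for random utility, where only the best product of each set is observed. Our arguments about squares and medians draw on the compatible splits of Buneman (1971).

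## 2. Problem Formulation

Let $\mathcal M$ be a finite collection of distinct offer sets, called *members*. Singletons impose no restriction, so we assume that each member has at least two products. Put $N=\bigcup\mathcal M$ and $n=|N|$. We write $S+x$ and $S-x$ for adding and removing a product, and $123$ for $\{1,2,3\}$.

The *data* $y$ consist of a probability distribution $y_S$ on each $S\in\mathcal M$. For any vector $v$, we write $v(X)=\sum_{x\in X}v(x)$. The data are *rationalizable* if there is a random ranking whose best product in $S$ has distribution $y_S$ for every $S$. The LoR is the minimum loss between the observed data and rationalizable data, and it vanishes exactly on rationalizable data.

For every nonempty $\mathcal S\subseteq\mathcal M$, rationalizable data satisfy
$$\sum_{x\in\bigcap\mathcal S}\ \max_{S\in\mathcal S}y_S(x)\ \le\ 1,\tag{1}$$
because each summand is at most the probability that $x$ is best in $\bigcap\mathcal S$.

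**Definition 2.1 (Three Tests)** The *overlap test* imposes (1) for every $\mathcal S$. The *pair test* imposes it when $|\mathcal S|=2$. *Regularity* imposes it for nested pairs $A\subset B$, where it says that $y_B\le y_A$ on $A$. A test is *exact* on $\mathcal M$ if all data that pass it are rationalizable.

We recall JR's definitions. Let $\mathcal A,\mathcal B,\mathcal C$ be disjoint subcollections, with $\mathcal C$ possibly empty. Then $\mathcal C$ *rationally separates* $\mathcal A$ from $\mathcal B$ if, whenever rankings $\sigma$ and $\tau$ make the same choices on $\mathcal C$, some ranking chooses as $\sigma$ on $\mathcal A\cup\mathcal C$ and as $\tau$ on $\mathcal B$. A *choice graph* is a graph on $\mathcal M$ in which separation implies rational separation.

**Theorem 2.2 (Theorems 4.2 and C.1 in JR)** *If a forest is a choice graph of $\mathcal M$, then data that satisfy (1) on each of its edges are rationalizable.*

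In particular, the pair test says that the data on every two members are rationalizable.

For $W\subseteq N$, let $\mathcal M[W]=\{S\in\mathcal M:S\subseteq W\}$. The *trace* of $S$ on $Z$ is $S\cap Z$. The *product graph* of a collection joins two products if some member contains both.

**Definition 2.3 (Hereditary Acyclicity)** A *join tree* is a tree on the members in which those containing any given product form a subtree. A collection is *acyclic* if it is empty or has a join tree. We call $\mathcal M$ *hereditarily acyclic* if every $\mathcal M[W]$ is acyclic.

A collection is acyclic if and only if its product graph is chordal and every clique of that graph lies in a member (Beeri et al. 1983). Hence acyclicity depends only on the maximal members and is preserved by taking traces.

A *profile* selects $z_S\in S$ for each member. Members $A$ and $B$ *conflict* if $z_A$ and $z_B$ are distinct products of $A\cap B$. A set $C$ is *between* $A$ and $B$ if $A\cap B\subseteq C\subseteq A\cup B$.

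**Lemma 2.4 (Conflicts)** *(a) If $A$ and $B$ conflict and the member $C$ is between them, then $C$ conflicts with $A$ or $B$. (b) On a hereditarily acyclic collection, every conflict-free profile is induced by a ranking.*

*Proof:* (a) Say $z_C\in A$. If $C$ does not conflict with $A$, then $z_C=z_A$, so $C$ conflicts with $B$.

(b) We show that each nonempty $\mathcal M[W]$ has a product $x$ that is chosen by all its members containing $x$. We can then rank $x$ next and continue with $W-x$. Suppose instead that each product $x$ lies in a member $R_x$ that does not choose it. In a join tree, let each $S$ point along the first edge of the path to $R_{z_S}$. Both ends of this edge contain $z_S$. There are more members than edges, so two adjacent members point at each other. They aim at different targets, so their choices differ, and they conflict. ■

## 3. Obstructions and the Main Characterization

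**Definition 3.1 (Obstructions)**

- A *square* consists of four members whose traces on four products $p,q,a,b$ are $pq$, $pqa$, $pqb$, and $pqab$.
- A *strip* consists of four members whose traces on five products, labeled $1,\dots,5$, are $123$, $234$, $345$, and $12345$.
- A *claw* consists of a set $W$, a set $K$ of three products, and three further products $a_1,a_2,a_3$, such that every member of $\mathcal M[W]$ containing $K$ contains exactly one $a_i$, and each $a_i$ occurs in such a member.

A collection is *tame* if it is hereditarily acyclic and has no square and no strip.

**Theorem 3.2 (Exact Tests)** *(a) The overlap test is exact on $\mathcal M$ if and only if $\mathcal M$ is tame. (b) The pair test is exact on $\mathcal M$ if and only if $\mathcal M$ is tame and has no claw.*

Introducing a variable for each maximum in the pair test gives the following consequence.

**Corollary 3.3 (Compact Program)** *If $\mathcal M$ is tame and has no claw, then the LoR is the minimum of the loss over a polyhedron with $O(n|\mathcal M|^2)$ variables and constraints. On every other collection, this program has value zero for some data whose LoR is positive.*

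**Example 3.4 (A Full Assortment and Regional Assortments)** Let $N\in\mathcal M$. Suppose that each product lies in at most two other members, and that the intersection graph of those members is a forest. Then $\mathcal M$ is hereditarily acyclic. Each obstruction needs three members other than $N$ with a common product, so the pair test is exact. An instance is $\{123,\,2345,\,456,\,123456\}$. Section 5 shows that no collection containing this one has a forest choice graph.

**Example 3.5 (An Unobserved Core)** The collection $\{\{1,2,i\}:3\le i\le n\}$ is tame and has no claw. Any two members can conflict while all the others choose their third product. Thus its only choice graph is complete and has tree width $n-3$. If the core $12$ is replaced by three products and there are at least three members, the collection is still tame but has a claw.

We prove necessity now and sufficiency in Section 4.

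*Proof of necessity in Theorem 3.2:* It suffices to construct a counterexample $g$ on the nonempty traces of $\mathcal M[W]$ on some $Z\subseteq W$. To see this, fix a ranking that lists $N\setminus W$ first, then $Z$, and then $W\setminus Z$. Put $y_S=g_{S\cap Z}$ if $S\subseteq W$ and $S$ meets $Z$. Let every other member choose by the fixed ranking. In (1), positive terms arise only from the first of these three blocks that $\bigcap\mathcal S$ meets. They are bounded by the test for $g$ or by the test for the fixed ranking. So $y$ passes any of our tests that $g$ passes, and a rationalization of $y$ also rationalizes $g$.

*Failure of acyclicity.* Suppose that the product graph of $\mathcal M[W]$ has a chordless cycle $Z$ of length at least four. Orient the cycle and let each edge choose its head. This is not rationalizable. It passes the overlap test because distinct traces share at most one product.

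Otherwise, let $Z$ be a minimal clique contained in no member of $\mathcal M[W]$, and put $k=|Z|\ge3$. Every $Z-x$ is a trace. Fix a cyclic permutation $f$ of $Z$. Let the trace $Z-f(x)$ choose uniformly among its products other than $x$, and let smaller traces choose uniformly. Two or more distinct traces meet in a set $J$ of size at most $k-2$, and each gives every product of $J$ probability at most $1/|J|$. So the overlap test holds. However, no product can be best in $Z$ with positive probability.

*Squares and strips.* Take $W=N$, and let $Z$ be the products of the pattern. Given rankings $\pi$ and $\pi'$, select from each set of size at least two its $\pi$-best product and then the $\pi'$-best remaining product. Give each probability $1/2$. This is a lexicographic choice rule (see Chambers and Yenmez 2018). A selected product remains selected in every subset that contains it. Hence $g$ is regular on all subsets of $Z$, which implies (1).

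For a square, take $\pi=(a,p,q,b)$ and $\pi'=(b,p,q,a)$. The sets $pqab,\ pqa,\ pqb,\ pq$ select $ab,\ ap,\ pb,\ pq$, respectively. In a rationalization, $p$ wins $pqb$ whenever $a$ is best in $Z$, and $p$ wins $pqa$ whenever $b$ is best. So $q$ never beats $p$, a contradiction.

For a strip, take $\pi=(1,2,4,3,5)$ and $\pi'=(5,2,3,4,1)$. The sets $12345,\ 123,\ 345,\ 234$ select $15,\ 12,\ 45,\ 23$. Product $4$ wins $345$ whenever $1$ is best, and $2$ wins $123$ whenever $5$ is best. So $3$ never wins $234$, a contradiction.

*Claws.* We may assume that $\mathcal M[W]$ is acyclic. Let $K=\{k_1,k_2,k_3\}$ and $Z=K\cup\{a_1,a_2,a_3\}$. No trace contains both $a_i$ and $a_j$, because the clique $K+a_i+a_j$ would then lie in a member of $\mathcal M[W]$. Let $\mu_i$ mix equally a ranking of $K+a_i$ that starts with $k_i$ and ends with $a_i$, and its reverse. Use $\mu_i$ on the traces inside $K+a_i$. This is consistent, because $K$ is not a trace and each $\mu_i$ is uniform on pairs.

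Two traces that lie in no common $K+a_i$ meet inside $K$. If they share at most two products, uniformity on pairs gives (1). If they share $K$, the sum in (1) is $1/2+1/2$. So the pair test holds. For the three traces $K+a_i$ together, the sum is $3/2$. ■

## 4. Limits of Rationality in Tame Collections

We first treat collections that contain the full assortment and then reduce the general case to them. Strips enter the proof only through the following lemma.

**Lemma 4.1 (Comparability)** *Let $A,B,C,D$ be members of a tame collection that have a common product. Suppose that $|A\cap B\cap D|\ge2$ and $|B\cap C\cap D|\ge2$. Then one of $(A\cap D)\setminus B$ and $(C\cap D)\setminus B$ contains the other.*

*Proof:* Otherwise, take $a\in (A\cap D)\setminus(B\cup C)$ and $c\in(C\cap D)\setminus(A\cup B)$. If the four members share two products, they form a square. If they share only $x$, take $p\in (A\cap B\cap D)-x$ and $q\in (B\cap C\cap D)-x$. The members form a strip on $a,p,x,q,c$. ■

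### 4.1 Collections That Contain the Full Assortment

The *children* of a member $D$ are the maximal members properly contained in $D$.

**Lemma 4.2 (Inclusion Tree)** *Suppose that $N\in\mathcal M$ and there is no square. Then every member other than $N$ has a unique parent. If two members share two products and are neither siblings nor parent and child, then some interior member of the tree path joining them is between them.*

*Proof:* Let $S\subset B$, $A\not\subseteq B$, and $|S\cap A|\ge2$. Then $B\subseteq S\cup A$, since otherwise $S,A,B,N$ form a square. So $B$ is between $S$ and $A$. Taking $A\supset S$ shows that the supersets of $S$ form a chain. Finally, two members that are neither siblings nor parent and child can be labeled $S$ and $A$ so that the parent $B$ of $S$ does not contain $A$. ■

A parent need not rationally separate its children, so their choices must be coupled jointly. The next lemma, proved in Appendix A.1, provides the coupling.

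**Lemma 4.3 (Coupling)** *Let $\mathcal M$ be tame, and let $y$ pass the pair test. For each member $D$, there is a random conflict-free profile on $D$ and its children with the marginals given by $y$.*

**Proposition 4.4 (Full Assortment)** *If $\mathcal M$ is tame and $N\in\mathcal M$, then the pair test is exact.*

*Proof:* Draw $z_N$ from $y_N$. Moving down the inclusion tree, draw the choices of the children of each $D$ from the coupling of Lemma 4.3, conditional on $z_D$. Suppose that some pair conflicts, and take one at minimum distance in the tree. By Lemmas 4.2 and 2.4(a), a closer pair also conflicts, which is impossible. Lemma 2.4(b) now supplies the random ranking. ■

### 4.2 General Collections

Suppose that $\mathcal M$ is tame and $N\notin\mathcal M$. Take adjacent members $N_1,N_2$ in a join tree of the maximal members, and put $K=N_1\cap N_2$. Delete $K$ from the product graph, and let $U$ be the component that contains $N_1\setminus K$. Each product outside $K$ occurs on only one side of the edge $N_1N_2$, so $N_2\cap U=\varnothing$. Call a member *inner* if it meets $U$ and *outer* otherwise. Inner members lie in $K\cup U$.

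**Lemma 4.5 (Separator)** *If an inner member $A$ and an outer member $B$ share two products, then $K$ is between them.*

*Proof:* Clearly $A\cap B\subseteq K$. Suppose that $x\in K\setminus(A\cup B)$. In a join tree of $\mathcal M$, every member on the path from $A$ to $N_1$ contains $A\cap B$. Consecutive members on this path share a product of $U$, since $U$ is connected and meets both ends. Take consecutive members $A',A''$ with $x\in A''\setminus A'$, and take $a\in A'\cap A''\cap U$. Then $B,A',N_2,A''$ form a square on $a$, $x$, and two products of $A\cap B$. ■

The set $K$ may never have been offered. The following lemma, proved in Appendix A.2, imputes data for it.

**Lemma 4.6 (Extension)** *Suppose that $|K|\ge2$, that $K\notin\mathcal M$, and that the overlap test is exact on all tame collections with fewer than $n$ products. Then $\mathcal M\cup\{K\}$ is tame, and data that pass the overlap test on $\mathcal M$ extend to data that pass it on $\mathcal M\cup\{K\}$.*

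The last ingredient is proved in Appendix A.3.

**Lemma 4.7 (From Pairs to Overlaps)** *If $\mathcal M$ is tame and has no claw, then data that pass the pair test also pass the overlap test.*

*Proof of sufficiency in Theorem 3.2:* For (a), we use induction on $n$. By Proposition 4.4, we may assume that $N\notin\mathcal M$. By Lemma 4.6, we may add $K$ to $\mathcal M$ if $|K|\ge2$. The collections $\mathcal M[K\cup U]$ and $\mathcal M[N\setminus U]$ are tame and have fewer products, so each has a rationalizing random ranking. If $|K|\ge2$, couple these rankings so that they choose the same product from $K$.

Use the first ranking on inner members and the second on outer members. By Lemmas 4.5 and 2.4(a), a conflict between an inner and an outer member would give a conflict with $K$ under one of the rankings. So the profile is conflict-free, and Lemma 2.4(b) applies. Part (b) follows from (a) and Lemma 4.7. ■

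## 5. Tree Choice Graphs and Regularity

The *median* of three sets consists of the products that lie in at least two of them. We call $\mathcal M$ *median-closed* if it contains the median of any three members that have two products in common. Two members are *neighbors* if they share at least two products and no third member is between them. These pairs are the edges of the *neighbor graph*. The theorems of this section are proved in Appendix B.

**Theorem 5.1 (Forest Choice Graphs)** *The following are equivalent:*

*(a) $\mathcal M$ has a choice graph that is a forest.*

*(b) The pair test is exact and $\mathcal M$ is median-closed.*

*(c) $\mathcal M$ is tame and median-closed.*

*In this case, the neighbor graph is a forest choice graph and is contained in every other one.*

For the instance in Example 3.4, median closure forces the set $12345$. This set forms a square with $2345$, $456$, and $123456$. So no enlargement of that collection has a forest choice graph.

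In contrast, consider *rolling assortments* $\{i,\dots,i+w-1\}$ for $i=1,\dots,m$, with $w\ge3$ and $m\ge2$. Every subcollection has a path as a join tree. The median of three intersecting windows is the middle one. Among the windows containing a given product, any other product occupies an initial or a final segment, which excludes squares and strips. So the line that joins consecutive windows is a choice graph.

The *Hasse diagram* of $\mathcal M$ joins each member to its children. Its edges are exactly the nested pairs of neighbors.

**Theorem 5.2 (Regularity)** *The following are equivalent:*

*(a) Regularity is exact on $\mathcal M$.*

*(b) $\mathcal M$ is tame and every two neighbors are nested.*

*(c) The Hasse diagram of $\mathcal M$ is a forest and a choice graph.*

Thus the structure behind JR's nested, laminar, and differentiated collections is present whenever regularity suffices. Rolling assortments have a tree choice graph but fail (b).

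Although hereditary acyclicity refers to exponentially many sets $W$, only polynomially many need to be checked when there is no square.

**Theorem 5.3 (Recognition)** *Exactness of each of the three tests, and the existence of a forest choice graph, can be decided in time polynomial in $n$ and $|\mathcal M|$.*

## 6. Conclusion and Extensions

We determined the collections on which regularity, pairs, or overlaps characterize random utility, and located the forest choice graphs among them. The conditions depend only on the offer sets, so they can be checked before any sales are observed. Our results concern exactness for unrestricted rankings. They do not bound the error of the pair relaxation when it is inexact, and they do not cover the constrained rankings that JR use for promotions.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.3

Form a graph $H$ on the children of $D$ by joining $A$ and $B$ when $|A\cap B|\ge2$ and $A\cup B\ne D$. For an edge $e=AB$, put $I_e=A\cap B$. By Lemma 2.4(a), we need only avoid conflicts with $D$ and conflicts along edges of $H$.

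**Claim 1:** *A connected subgraph of $H$ whose members do not cover $D$ is a tree, and the members containing any given product are connected in it.*

Let $W\subsetneq D$ be the union of its members. They are maximal in $\mathcal M[W]$. Take a join tree of the maximal members of $\mathcal M[W]$. Suppose that two nonadjacent members share two products. Then three consecutive members $A,B,C$ contain both products, and $A\setminus B$ and $C\setminus B$ are nonempty and disjoint. So $A,B,C,D$ form a square. Hence the subgraph is a subtree of the join tree, and the claim follows.

**Claim 2:** *Distinct edges of $H$ with a common end have disjoint sets $I_e$.*

Suppose that $AB$ and $BC$ are edges and $A\cap B\cap C\neq\varnothing$. By Lemma 4.1, we may assume that $A\setminus B\subseteq C$. The path $A,B,C$ then has union $B\cup C\ne D$. A product of $A\setminus B$ contradicts Claim 1.

Let $Q$ be the polytope of pairs $(t,q)$, where $t$ is a distribution on $D$, $q\ge0$, and
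$$t(A)+\sum_{e\ni A}q_{A,e}\le1\quad\text{for each child }A,\tag{2}$$
$$t(I_e)+q_{A,e}+q_{B,e}\le1\quad\text{for each edge }e=AB.\tag{3}$$

**Claim 3:** *The polytope $Q$ is integral.*

Take a vertex $(t,q)$ and a product $x$ with $t(x)>0$. Form a bipartite graph whose nodes are the children not containing $x$ and the edges $e$ with $x\notin I_e$. Join $A$ to $e$ when $q_{A,e}>0$. By Claim 1, this graph is a forest. Call a node *tight* if its constraint holds with equality.

It suffices to find a matching that covers all tight nodes. Together with the point mass at $x$, such a matching gives an integer point of $Q$ that satisfies every constraint active at $(t,q)$ with equality, and therefore equals $(t,q)$.

In a bipartite graph, if one matching covers a given set on one side and another covers a given set on the other side, then some matching covers both (Mendelsohn and Dulmage 1958). So we check Hall's condition on each side. A minimal violating set of size $s$ has $s-1$ neighbors and forms a tree with them.

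For a tree made of children and edges of $H$, let $c(u)$ be the number of its vertices that contain $u$ minus the number of its edges with $u\in I_e$. This is the number of components formed by the vertices that contain $u$.

*Case 1: The violating set consists of tight children.* Its $s-1$ neighbors form a spanning tree on it. Add the equalities (2) and subtract the inequalities (3) over this tree. We obtain $\sum_u t(u)c(u)\ge1$. However, $c(x)=0$, and $c\le1$ by Claim 1. This is a contradiction.

*Case 2: The violating set consists of tight edges.* These $s$ edges have $2s-2$ incidences with their neighbors, so exactly two of their ends are *loose*, meaning absent from the bipartite tree. At a loose end $(A,e)$, either $x\in A$ or $q_{A,e}=0$. Attach a separate copy of the child at each loose end. This gives a tree with $s$ edges and $s+1$ vertices.

Let $k\in\{0,1,2\}$ count the copies that contain $x$. Add (2) over these $k$ copies and the $s-1$ neighbors, and subtract the $s$ equalities (3). We obtain
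$$\sum_u t(u)d(u)\le k-1,$$
where $d(u)$ is $c(u)$ minus the number of copies that contain $u$ but not $x$. Since $d(x)=k$, we reach a contradiction once we show that $d\ge k-1$ everywhere.

For $k\le1$, this holds because $c(u)\ge1$ whenever a copy contains $u$. For $k=2$, we must show that the vertices cover $D$. If they do not, Claim 1 applies to the subgraph of $H$ formed by the $s$ edges. If both copies come from the same child, this subgraph has a cycle. Otherwise, they are its only two members containing $x$, and none of its edges has $x\in I_e$. Both possibilities contradict Claim 1. This proves Claim 3.

*Construction of the coupling.* Put $t=y_D$ and $r_A=y_A-t$ on $A$. Regularity gives $r_A\ge0$. For each edge $e=AB$, designate one end $A$ as the first end, and put
$$m_e=\max\{0,\ t(I_e)+r_A(I_e)+r_B(I_e)-1\}.$$
The pair test gives $m_e\le\sum_{u\in I_e}\min\{r_A(u),r_B(u)\}$. Choose a nonnegative vector $\nu_e\le\min\{r_A,r_B\}$ on $I_e$ with total mass $m_e$. Set $q_{A,e}=r_A(I_e)-m_e$ and $q_{B,e}=r_B(I_e)$. By Claim 2, $(t,q)\in Q$. Moreover, (3) is tight when $m_e>0$.

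By Claim 3, $(t,q)$ is the mean of a random integer point of $Q$. Such a point specifies a product $x$ and lets each child not containing $x$ *claim* at most one edge. No edge is claimed twice, and a tight edge with $x\notin I_e$ is claimed exactly once. Let $D$ and all children containing $x$ choose $x$.

The probability that a child $A$ neither contains $x$ nor claims an edge is
$$r_A\Big(A\setminus\bigcup_{e\ni A}I_e\Big)+\sum_{e:\ A\text{ is the first end of }e}m_e .$$
Split this event at random as follows. With total probability $r_A(u)$, the child chooses the product $u\in A\setminus\bigcup_{e\ni A}I_e$. With total probability $m_e$, it *follows* the edge $e$. In the latter case, the other end has claimed $e$, and both ends choose one common product drawn in proportion to $\nu_e$. Every remaining claimant $C$ of an edge $e$ draws from $I_e$ in proportion to $r_C-\nu_e$.

Each child $A$ has marginal $t+r_A=y_A$, and none conflicts with $D$. By Claim 2, both ends of $e$ choose in $I_e$ only if both choose $x$ or one follows $e$. In either case they agree. ■

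### A.2 Proof of Lemma 4.6

Let $c$ be a new product, and put $\mathcal M^+=\mathcal M\cup\{K+c\}$.

**Step 1: $\mathcal M^+$ and $\mathcal M\cup\{K\}$ are tame.** Each product of a square or a strip lies in two members, so it is not $c$. All products of the pattern lie in one member, hence in $K\cup U$ or in $N\setminus U$. On these two sets, $K+c$ has the same trace as $N_2$ and $N_1$, respectively. So the pattern would occur in $\mathcal M$.

Now let $K\subseteq W\subseteq N$. The inner members of $\mathcal M[W]$, together with $K$, have the same maximal sets as the traces of $\mathcal M[W\cup N_2]$ on $K\cup U$. The outer members of $\mathcal M[W]$, together with $K$, have the same maximal sets as the traces of $\mathcal M[W\cup N_1]$ on $N\setminus U$. Both families are therefore acyclic, and they share only the products of $K$. Gluing their join trees at $K$ shows that $\mathcal M^+[W+c]$ is acyclic. All other restrictions of $\mathcal M^+$ are restrictions of $\mathcal M$. The same argument applies with $K$ in place of $K+c$.

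**Step 2: A maximal imputation.** For $x\in J\subseteq K$, put $\ell_J(x)=\max\{y_S(x):J\subseteq S\in\mathcal M\}$. Choose a coordinatewise maximal vector $v\ge\ell_K$ on $K$ subject to
$$\sum_{x\in J}\max\{v(x),\ell_J(x)\}\le1\qquad\text{for all }J\subseteq K.\tag{4}$$
Such a vector exists because $\ell_K$ is feasible by the overlap test. If $v(K)=1$, then $y_K=v$ is the required extension. Suppose that $v(K)<1$.

Call $J$ *tight* if (4) holds with equality. Put $X_J=\{x\in J:v(x)\ge\ell_J(x)\}$ and $Y_J=J\setminus X_J$. Let $\mathcal J$ consist of the maximal tight sets for which $X_J$ is nonempty. Since $v$ is maximal and $\ell_J$ decreases as $J$ grows, the sets $X_J$ with $J\in\mathcal J$ cover $K$. For $J\in\mathcal J$,
$$v(X_J)+\ell_J(Y_J)=1.\tag{5}$$
Thus $Y_J\ne\varnothing$ and $|J|\ge2$. For each $u\in Y_J$, fix a *witness*: a member $R\supseteq J$ with $y_R(u)=\ell_J(u)$. No witness contains $K$, because $v\ge\ell_K$. Let $W$ be the union of $K$ and all witnesses.

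**Step 3: Some member of $\mathcal M[W]$ contains $K$.** Otherwise, $W$ misses a product of $N_1\setminus K$ and a product of $N_2\setminus K$. Then $\mathcal M^+[W+c]$ has fewer than $n$ products. Give $K+c$ the probabilities $v$ on $K$ and $1-v(K)$ on $c$. By (4), these data pass the overlap test, so they are rationalizable.

In a rationalization, the best product of $J\in\mathcal J$ lies in $Y_J$ with probability at least $\ell_J(Y_J)$. By (5), the best product of $K$ therefore lies in $X_J$ with probability at most $v(X_J)$. But the best product of $K+c$ already lies in $X_J$ with probability $v(X_J)$. Since the sets $X_J$ cover $K$, product $c$ almost surely does not win $K+c$. This contradicts $v(K)<1$.

**Step 4: Petals.** Fix $S\in\mathcal M[W]$ with $S\supseteq K$, and note that $v\ge y_S$ on $K$. The *petal* of a witness $R$ is $(R\cap S)\setminus K$. The petals cover $S\setminus K$. Any two witnesses $R,R'$ have the following properties.

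(i) If $R\cap R'\cap K\ne\varnothing$, then their petals are nested. This is Lemma 4.1 for $R,\ K+c,\ R',\ S$.

(ii) If $|R\cap R'\cap K|\ge2$ and their petals differ, then $K\subseteq R\cup R'$. Otherwise, $R,\ R',\ K+c,\ S$ form a square.

Let $P_1,\dots,P_h$ be the distinct maximal petals. Choose $J_i\in\mathcal J$ with a witness $R_i$ whose petal is $P_i$. By (i), the sets $R_i\cap K$ are pairwise disjoint, and every witness of $J_i$ has its petal inside $P_i$.

We claim that every witness of $J_i$ has petal exactly $P_i$. Suppose that a witness $R$ of $J=J_1$ has a smaller petal.

If $h\ge2$, then (ii) gives $R_2\cap K\subseteq K\setminus R_1\subseteq R$. Applying (ii) to $R$ and $R_2$ now gives $K\subseteq R$, a contradiction.

If $h=1$, then $P_1=S\setminus K$. Split $Y_J$ into the products $Y'$ whose witness has petal $P_1$ and the remaining products $Y''$. Both parts are nonempty. Let $J'$ and $J''$ be the intersections of $K$ with all the witnesses for $Y'$ and for $Y''$, respectively. By (ii), $J'\cup J''=K$. So the nonempty set $L=K\setminus J'$ lies in $J''\setminus J$. The witnesses for $Y'$ all contain $S\setminus L$. Applying (1) to them and $S$ gives
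$$\ell_J(Y')\le y_S(Y'\cup L)\le v(Y'\cup L).$$
By (5),
$$1\le v(X_J\cup Y'\cup L)+\ell_{J''}(Y'').$$
So $J''$ is tight and properly contains $J$, a contradiction. This proves the claim.

Finally, apply (1) to $S$ and the witnesses of $J_i$, all of which contain $J_i\cup P_i$. This gives $\ell_{J_i}(Y_{J_i})+y_S(X_{J_i})+y_S(P_i)\le1$. By (5),
$$v(X_{J_i})-y_S(X_{J_i})\ge y_S(P_i).$$
The sets $X_{J_i}$ are disjoint, and the sets $P_i$ cover $S\setminus K$. Summing gives $v(K)-y_S(K)\ge y_S(S\setminus K)$, so $v(K)\ge1$. This contradiction completes the proof. ■

### A.3 Proof of Lemma 4.7

The *spread* of a subcollection is the number of products that lie in some but not all of its members. Suppose that $\mathcal S$ violates (1). Choose it with the smallest spread and then with the fewest members. By regularity, no member of $\mathcal S$ contains another. By the pair test, $|\mathcal S|\ge3$, and $K=\bigcap\mathcal S$ has at least three products.

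**Step 1: There are $E\in\mathcal M$ and a nonempty $\mathcal S'\subseteq\mathcal S\setminus\{E\}$ with $\bigcap\mathcal S'\subseteq E\subseteq\bigcup\mathcal S'$.** Take distinct $S_1,S_2,S_3\in\mathcal S$, with intersection $K'$ and union $W$.

Suppose that each $S_i$ has a product $a_i$ that lies in neither of the other two. As there is no square, a member containing three products of $K'$ contains at most one $a_i$. As there is no claw, every three products of $K'$ lie in a member of $\mathcal M[W\setminus\{a_1,a_2,a_3\}]$. So $K'$ is a clique of that acyclic collection and lies in one of its members $E$.

Suppose instead that each $S_i$ misses a product $a_i$ that lies in both of the others. Then $K'\cup\{a_1,a_2,a_3\}$ is a clique of $\mathcal M[W]$ and lies in one of its members $E$. In both cases, take $\mathcal S'=\{S_1,S_2,S_3\}$.

In the remaining case, some $S_i$ lies in the union of the other two, and some $S_j$ contains the intersection of the other two. If $i\ne j$, then $S_i\subseteq S_j$, which is excluded. So take $E=S_i$, and let $\mathcal S'$ consist of the other two.

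**Step 2: Splitting the inequality at $E$.** Let $\mathcal D_u$ consist of the members of $\mathcal S$ that disagree with $E$ on whether they contain $u$. Any two of these families are nested or disjoint. Otherwise, $E$ and three members of $\mathcal S$ form a square, since they all contain $K$.

The families $\mathcal D_u$ cover $\mathcal S'$, and none contains $\mathcal S'$. Hence there are two disjoint nonempty maximal families $\mathcal D_u$ and $\mathcal D_{u'}$. Put $\mathcal G=\mathcal D_u$ and $\mathcal G'=\mathcal S\setminus\mathcal G$. The members of $\mathcal G\cup\{E\}$ agree on $u'$, and those of $\mathcal G'\cup\{E\}$ agree on $u$. Both subcollections have smaller spread than $\mathcal S$, so both satisfy (1).

Partition $K$ into $X$ and $X'$ so that the maximum in (1) is attained in $\mathcal G$ on $X$ and in $\mathcal G'$ on $X'$. By the maximality of $\mathcal G$, every product of $E$ lies in $\bigcap\mathcal G$ or in $\bigcap\mathcal G'$. So we can partition $E$ into $Y$ and $Y'$ with $X\subseteq Y\subseteq\bigcap\mathcal G'$ and $X'\subseteq Y'\subseteq\bigcap\mathcal G$. Then
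$$\sum_{x\in X}\max_{S\in\mathcal G}y_S(x)+y_E(Y')\le1,\qquad \sum_{x\in X'}\max_{S\in\mathcal G'}y_S(x)+y_E(Y)\le1 .$$
Adding these inequalities gives (1) for $\mathcal S$, a contradiction. ■

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

**(a) implies (b).** Exactness follows from Theorem 2.2. Let members $A$ and $B$ share distinct products $p$ and $q$. Take a ranking that lists the products outside $A\cup B$ first, followed by $p$ and $q$. Obtain a second ranking by swapping $p$ and $q$. The choice of the first on $A$ conflicts with that of the second on $B$.

Hence $A$ and $B$ lie in the same tree of the forest, and the two rankings choose differently on every interior member $C$ of the path joining them. This forces $\{p,q\}\subseteq C\subseteq A\cup B$. Since $p$ and $q$ were arbitrary, $C$ is between $A$ and $B$. In particular, neighbors are adjacent in the forest. If three members share two products, the vertex common to their three connecting paths is between each two of them, so it is their median.

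**(b) implies (c).** This follows from Theorem 3.2.

**(c) implies (a).** Let $G$ be the neighbor graph. By induction on $|A\triangle B|$, any two members $A,B$ that share two products are joined in $G$ by a path whose members are all between $A$ and $B$.

Suppose that $\mathcal C$ separates $\mathcal A$ from $\mathcal B$ in $G$, and that $\sigma$ and $\tau$ agree on $\mathcal C$. Use $\sigma$ on the components of $G-\mathcal C$ that meet $\mathcal A$, and use $\tau$ elsewhere. A conflicting pair would be separated by $\mathcal C$, so a member of $\mathcal C$ would be between them. This contradicts Lemma 2.4(a). By Lemma 2.4(b), $G$ is a choice graph.

We show that $G$ is a forest by induction on $n$. Suppose first that $N\in\mathcal M$. If siblings $A,B$ with parent $D$ share two products, then the median $A\cup B$ of $A,B,D$ is a member. It must equal $D$, so $A$ and $B$ are not neighbors. By Lemma 4.2, $G$ is contained in the inclusion tree.

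Otherwise, use the notation of Section 4.2. The collections $\mathcal M[K\cup U]$ and $\mathcal M[N\setminus U]$ satisfy (c), and their neighbor graphs are induced subgraphs of $G$. So these subgraphs are forests. Consider an edge $AB$ with $A$ inner and $B$ outer. By Lemma 4.5, $K$ is between $A$ and $B$. If $K\in\mathcal M$, then $B=K$, so $G$ consists of two forests glued at $K$.

If $K\notin\mathcal M$, fix a minimal inner member $A_0\supseteq K$ and a minimal outer member $B_0\supseteq K$. The median of $A,A_0,B_0$ is $K\cup(A\cap A_0)$. It is a member, so it differs from $K$ and equals $A_0$ by minimality. Then $A_0$ is between $A$ and $B$, which forces $A=A_0$. In the same way, $B=B_0$. So at most one edge joins the inner and outer forests. ■

### B.2 Proof of Theorem 5.2

**(a) implies (b).** Tameness follows from Theorem 3.2. Suppose that $A$ and $B$ are neighbors with $a\in A\setminus B$ and $b\in B\setminus A$. Put $W=A\cup B$ and $K=A\cap B$. The only members of $\mathcal M[W]$ that contain $K$ are $A$ and $B$.

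Cliques of acyclic collections lie in members. So no member of $\mathcal M[W]$ contains both $a$ and $b$, and some two products $p,q\in K$ lie together in no member of $\mathcal M[W-a-b]$. Hence every trace of $\mathcal M[W]$ on $pqab$ with at least two products contains exactly one of $a$ and $b$. Use the ranking $(p,q,a)$ on the traces containing $a$, and $(q,p,b)$ on those containing $b$. These data are regular, but $A$ and $B$ conflict. They lift to $\mathcal M$ as in Section 3.

**(b) implies (c).** The neighbor graph is the Hasse diagram, so by Theorem 5.1 it suffices to prove median closure. Take a violating triple $A,B,C$ with the smallest spread. The three are not pairwise neighbors, since the median of a chain is its middle member. So we may assume that a member $E\ne A,B$ is between $A$ and $B$.

Suppose that $E$ is neither between $A$ and $C$ nor between $B$ and $C$. Then exactly $A$ and $C$ disagree with $E$ on some product, and exactly $B$ and $C$ disagree with $E$ on another. This gives a square. So we may assume that $E$ is between $A$ and $C$. Wherever $E$ differs from $A$, it agrees with both $B$ and $C$. Thus $E,B,C$ have the same median as $A,B,C$ and a smaller spread, a contradiction.

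**(c) implies (a).** Apply Theorem 2.2 to the Hasse diagram. ■

### B.3 Proof of Theorem 5.3

Squares, strips, medians, and neighbors can be enumerated in polynomial time. In a claw, $W$ can be replaced by the union of three members, one for each $a_i$, so claws can be enumerated too. Acyclicity of a single collection can be tested in polynomial time (Beeri et al. 1983). It remains to decide hereditary acyclicity when there is no square. We test $\mathcal M[W']$ for the following sets $W'$.

1. We test $N$, each $N-x$, and each union of three members.
2. Take distinct products $z_1,z_2,z_3$ that lie in a common member, and members $S_1\supseteq\{z_1,z_2\}$ and $S_2\supseteq\{z_2,z_3\}$. Let $K$ be the intersection of all members containing $z_1,z_2,z_3$. Let $\Gamma$ be the product graph of $\mathcal M[N-z_2]$, restricted to $K$. Call an edge *useful* if it lies in a block (a maximal 2-connected subgraph or a bridge) used by the simple paths of $\Gamma$ from $z_1$ to $z_3$. We test the union $W'$ of $S_1$, $S_2$, and all members of $\mathcal M[N-z_2]$ that contain a useful edge.

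Suppose that the tests in item 1 succeed but $\mathcal M$ is not hereditarily acyclic. Take a maximal $W$ for which $\mathcal M[W]$ is not acyclic. Then $|N\setminus W|\ge2$. If a minimal clique $Z$ lay in no member of $\mathcal M[W]$, then three members with distinct traces of the form $Z-z$ would reveal this in item 1. (This is Gilmore's classical criterion.) So the product graph of $\mathcal M[W]$ has a chordless cycle $Z$ of length at least four.

For $w\notin W$, the collection $\mathcal M[W+w]$ is acyclic. In its product graph, each edge of the cycle lies in a triangle within $Z$. That triangle lies in a member, which must contain $w$. For distinct $w,w'\notin W$, each cycle edge therefore lies in members containing neither, only $w$, and only $w'$.

Since there is no square and cliques lie in members, $w$ and $w'$ are nonadjacent in the product graph of $\mathcal M[W+w+w']$. Both are adjacent to all of $Z$, so chordality makes $Z$ a clique in that graph. Hence, for every $w\notin W$, there is a member $S^w$ with $Z+w\subseteq S^w\subseteq W+w$.

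Let $z_1,z_2,z_3$ be consecutive on $Z$, take $S_1,S_2\in\mathcal M[W]$, and define $K$ and $W'$ as in item 2. Every $S^w$ contains $K$. We use the following observation.

($*$) *If two members share two products of $K$ and both miss some $x\in Z$, then they contain the same products of $N\setminus W$.*

Indeed, if they disagreed on $w$, they would form a square with $S^w$ and $S^{w'}$.

A member containing $z_1,z_2,z_3$ is not inside $W$. Comparing it with $S_1$ in ($*$) shows that it contains $Z$. So $Z\subseteq K$, and $Z-z_2$ is a path in $\Gamma$ from $z_1$ to $z_3$.

Every useful edge shares a block with an edge of this path. In a chordal graph, two edges of one block are linked by a sequence of triangles in which consecutive triangles share an edge. This follows by repeatedly splitting a cycle through both edges along a chord. Each triangle of $\Gamma$ lies in a member of $\mathcal M[N-z_2]$. Applying ($*$) with $x=z_2$ along the sequence shows that every member of $\mathcal M[N-z_2]$ containing a useful edge lies in $W$.

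Thus $W'\subseteq W$, and every edge of $Z$ lies in a member of $\mathcal M[W']$. So $Z$ is a chordless cycle for $\mathcal M[W']$, and a test in item 2 fails. ■
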